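\documentclass[10pt,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newcommand{\definition}[1]{\textbf{#1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\tl}{tl}
\DeclareMathOperator{\hd}{hd}
\DeclareMathOperator{\cost}{cost}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Robust Structurally Observable Networks at Minimum Cost: Exact Design for Convex Backbone Costs and Free Self-Loops, and Approximation Beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fusion center must recover the states of $N$ agents from outputs that each report one agent, even after any $k$ agents fail. Kruzick et al.\ proposed a minimum cost design algorithm for networks with free self-loops and $k+1$ disjoint paths from each agent to the backbone. We show that for $k\geq1$ its cost can exceed the optimum by any factor, and we give three polynomial time algorithms that need no connectivity hypothesis. With free self-loops, the first is exact for every $k$ and for arbitrary convex backbone load costs, including capacities. With self-loops priced or forbidden and linear backbone costs, the second exceeds the optimum by at most the cost of one link of the optimal design per agent. It therefore has ratio $2$, and it is exact when links between distinct agents are free. When routes follow a fixed backbone tree whose links are paid for only once, the third has ratio $O(\log^{2+\varepsilon}n)$ on $n$ nodes, and $\ln N+15$ if the tree is a star. The exponent $2$ and the leading term $\ln N$ are optimal under standard complexity assumptions.
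\end{abstract}

\begin{IEEEkeywords}
distributed networks, structural observability, node failures, minimum cost, matroids, approximation algorithms
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{W}{hen} agents repeatedly combine the states of their neighbors, a few of them can reveal the state of the whole group. A station monitoring a sensor field may then poll a handful of sensors, and the leader of a robot formation may watch a handful of robots. The designer of such a system pays for the local interactions and for the backbone that carries measurements to the fusion center. The design should also remain useful when some agents are lost.

The agents follow the linear dynamics
\begin{equation}\label{eq:dyn}
\mathbf{x}(t+1)=A\mathbf{x}(t),\qquad \mathbf{y}(t)=C\mathbf{x}(t),
\end{equation}
where a nonzero entry of $A$ requires a link and each row of $C$ reports a single agent. Kruzick, Pequito, Kar, Moura, and Aguiar~\cite{Source} asked for the least costly pattern that stays structurally observable when any $k$ agents are deleted. Their main result~\cite[Theorem~3]{Source} states that a minimum rooted $(k+1)$-node-connected subgraph gives the answer. It assumes that every agent has a free self-loop and $k+1$ internally disjoint paths to the backbone.

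That construction is robust, but two issues keep it from being optimal for the problem posed. It demands redundant paths even from agents that are measured directly, which can raise the cost by an unbounded factor (Remark~\ref{rem:gap}). Also, the algorithm pays for a backbone link once per output carried, whereas the objective~\cite[eq.~(7)]{Source} pays for it once in total. This paper treats both ways of charging, for every $k$ and without the connectivity hypothesis.

\begin{itemize}
\item With free self-loops, Theorem~\ref{thm:main} finds an exact optimum in polynomial time. The charge per output is generalized to any convex function of the load, so backbone capacities and congestion are allowed, and the routing is optimized together with the dynamics.
\item With a charge per output, Theorem~\ref{thm:loops} removes the self-loop assumption. The problem becomes NP-hard. We obtain ratio $2$, ratio $1+1/(k+1)$ when links between distinct agents have equal costs, and an exact optimum when these links are free.
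\item With each link of a fixed backbone tree charged once, and again without the self-loop assumption, Theorem~\ref{thm:shared} gives nearly matching upper and lower bounds on the approximation ratio.
\end{itemize}

Robustness amounts to two neighborhood conditions. All three results use the fact that either condition can be met with every unmeasured agent keeping its $k$ cheapest links and adding just one more. The valid choices of the additional links are governed by a matroid.

Several earlier results are close to these. For a prescribed set of measured agents, each of the two conditions on its own can be optimized by the method of Frank and Tardos~\cite{FrankTardos}, and Frank~\cite{Frank} showed that matroid intersection suffices for rooted connectivity. Nagamochi, Ishii, and Ito~\cite{NII} used matroids to choose sources under node-connectivity requirements when links have no cost. Takazawa~\cite{Takazawa} optimized links and roots together, with discrete convex root costs, for link-disjoint branchings. That setting meets ours at $k=0$. Without free self-loops, Zhang and Zhou~\cite{ZhangZhou} proved NP-hardness and obtained ratio $2$ in the absence of failures, by combining an arborescence with a matching. Their inputs, the duals of our outputs, may involve several states. For single-state outputs, Theorem~\ref{thm:loops} extends their ratio to any number of failures. A different model lets outputs or actuators fail while every state must still be observed or controlled. There, placement alone is NP-hard~\cite{Liu,WangDong}, whereas under agent failures we solve it in polynomial time.

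Section~\ref{sec:background} collects the tools that we cite. Section~\ref{sec:model} defines designs and their costs. Section~\ref{sec:design} reformulates the design problem and presents the algorithms with their proofs, and Section~\ref{sec:conclusions} concludes.

\section{Background Concepts}\label{sec:background}

This section fixes notation and states the known results used in the proofs.

\subsection{Graph Theory Concepts}

A link $(x,y)$ has \definition{tail} $x$ and \definition{head} $y$. It is a \definition{self-loop} if $x=y$ and is \definition{proper} otherwise. For a link set $H$, let $\tl(H)$ and $\hd(H)$ be its sets of tails and heads, let $H_x$ be the set of its links with tail $x$, and put
\[
\Gamma_H(S)=\{y : (x,y)\in H\text{ for some }x\in S\}.
\]
The set $\Gamma_H(S)$ may meet $S$. We say that $H$ has \definition{surplus} $s$ on a node set $I$ if $|\Gamma_H(S)|\geq|S|+s$ for every nonempty $S\subseteq I$. A \definition{selection} is a set of links with distinct tails. The weight of a set is the sum of the weights of its elements.

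\subsection{Combinatorial Optimization Problems}

A set function $g$ is \definition{submodular} if $g(S)+g(S')\geq g(S\cup S')+g(S\cap S')$ for all $S,S'$, and \definition{supermodular} if $-g$ is submodular. The function $|\Gamma_H(S)|$ and matroid rank functions are submodular. Matroids are given by independence tests.

\begin{theorem}[Induced Matroids {\cite[Sec.~11.1]{Oxley}}]\label{thm:induced}
Let $\rho$ be integer valued, nondecreasing, and submodular, possibly with $\rho(\emptyset)<0$. The sets $H$ with $|H'|\leq\rho(H')$ for all nonempty $H'\subseteq H$ are the independent sets of a matroid.
\end{theorem}

A common independent set of two matroids with maximum weight can be found in polynomial time. By a theorem of Edmonds, the convex hull of the common independent sets is the intersection of the two independence polytopes~\cite[Ch.~41]{Schrijver}.

We also use the flow version of matroid intersection. Consider a directed graph with rational arc costs and finite integer lower and upper bounds on the arcs. Disjoint sets of sources and sinks are given, with a matroid on each. An \definition{independent flow} is an integer flow that respects the bounds and is conserved at all other nodes. Each source emits, and each sink absorbs, zero or one unit, and the active sources and the active sinks must both be independent.

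\begin{theorem}[Independent Flows \cite{Fujishige,CunninghamFrank}]\label{thm:flow}
In polynomial time one can find an independent flow of minimum cost or determine that none exists. The same holds if the flow value is prescribed.
\end{theorem}

In the \definition{polymatroid Steiner} problem on a tree, the input is a rooted weighted tree with node set $V$ and a nondecreasing submodular integer function $h$ on the subsets of $V$, with $h(\emptyset)=0$. One seeks a lightest subtree containing the root whose node set has value $h(V)$.

\begin{theorem}[Polymatroid Steiner Trees \cite{CZ}]\label{thm:cz}
For each fixed $\varepsilon>0$, given an evaluation oracle for $h$, this problem has a polynomial time algorithm with ratio $O(\log^{1+\varepsilon}|V|\,\log(h(V)+1))$.
\end{theorem}

The \definition{group Steiner} problem is the special case in which the subtree must meet each of several given node sets. For fixed $\varepsilon>0$, on trees it cannot be approximated within $\log^{2-\varepsilon}$ of the input size unless NP has quasi-polynomial Las Vegas algorithms~\cite{HK}. Set cover on $N$ elements cannot be approximated within $(1-\varepsilon)\ln N$ unless $\mathrm{P}=\mathrm{NP}$~\cite{DS}.

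\subsection{Structural System Theory}

A zero pattern for $(A,C)$ is \definition{structurally observable} if some real pair respecting it is observable. Its graph has a link from state $j$ to state $i$ when $A_{ij}$ may be nonzero, and from state $j$ to output $i$ when $C_{ij}$ may be nonzero.

\begin{theorem}[Structural Observability \cite{Lin,Survey}]\label{thm:lin}
A pattern is structurally observable if and only if (a) every state has a directed path to an output, and (b) every set $S$ of states has at least $|S|$ out-neighbors among the states and outputs.
\end{theorem}

\section{Formal Network Description}\label{sec:model}

Following~\cite{Source}, the network has a set $\X$ of $N\geq1$ \definition{sensors} (the agents), a set $\Q$ of \definition{backbone nodes}, and a \definition{fusion center} $z$. Put $n=N+|\Q|+1$. The available links are the sensor links $\E_{\X\X}\subseteq\X\times\X$, the output links $\E_{\X\Q}\subseteq\X\times\Q$, and the backbone links $\E_B\subseteq\Q\times(\Q\cup\{z\})$. Each link has a rational weight $w(e)\geq0$. The network has \definition{free self-loops} if every sensor has a self-loop of weight zero. We assume this only where stated.

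A \definition{design} $D$ consists of a set $F\subseteq\E_{\X\X}$, a set $R\subseteq\X$ of \definition{measured} sensors, and a \definition{route} for each $x\in R$. A route is an output link from $x$ followed by an elementary backbone path to $z$. The set $F$ is the pattern of $A$ in~\eqref{eq:dyn}, and $C$ has one row for each measured sensor. Allowing a second output at the same sensor, as~\cite{Source} does, would gain nothing. Its row is proportional to the first, and both vanish when the sensor fails.

The integer $k\geq0$ is part of the input. A design is \definition{robust} if it is structurally observable after the deletion of any $U\subsetneq\X$ with $|U|\leq k$. Deletion removes the rows and columns of $A$, and the columns of $C$, indexed by $U$. This is the constraint of~\cite{Source}.

If $\ell_e$ is the number of routes through link $e$, then
\begin{equation}\label{eq:cost}
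\cost(D)=w(F)+\sum_{e\in\E_{\X\Q}\cup\E_B}c_e(\ell_e).
\end{equation}
We consider three kinds of backbone cost.
\begin{itemize}
\item \definition{Linear}: $c_e(\ell)=w(e)\ell$. This is the charge used in the algorithm and proof of~\cite{Source}. Measuring $x$ then costs the weight $f(x)$ of its lightest route, with $f(x)=\infty$ if there is none.
\item \definition{Convex}: $c_e$ is any nondecreasing convex function on $\{0,\dots,N\}$ with $c_e(0)=0$ and rational or infinite values. Infinite values express capacities, and designs of infinite cost are excluded. Linear costs are a special case.
\item \definition{Shared}: $c_e(\ell)=w(e)\min\{\ell,1\}$, and routes follow a given shortest path arborescence $\T$ that spans the backbone and is directed toward $z$. This is the objective as written in~\cite{Source}.
\end{itemize}

\section{Network Design Problem}\label{sec:design}

The problem is to find a design attaining
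\begin{equation}\label{eq:problem}
\OPT=\min\{\cost(D): D\text{ is robust}\}.
\end{equation}
We first explain why rooted connectivity does not solve it.

\begin{remark}[Cost of Redundant Outputs]\label{rem:gap}
Let $k\geq1$. Take sensors with free self-loops and no proper sensor links, and backbone nodes $q_0,\dots,q_k$ joined to $z$ at no cost. Join each sensor to $q_0$ with weight $1$ and to every other $q_j$ with weight $\lambda\geq1$. The hypotheses of~\cite[Theorem~3]{Source} hold. A rooted $(k+1)$-node-connected subgraph needs every output link, and it costs $N(1+k\lambda)$. Yet the links to $q_0$ alone give a robust design of cost $N$, since every survivor is measured. The proof in~\cite{Source} infers $k+1$ disjoint paths from robustness, and this inference is valid only for unmeasured sensors.
\end{remark}

\subsection{Combinatorial Reformulation}

For $F\subseteq\E_{\X\X}$ and $I\subseteq\X$, consider the conditions
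\begin{align}
|\Gamma_F(S)\setminus S|&\geq k+1 &&\text{for all }\emptyset\neq S\subseteq I,\tag{C1}\label{C1}\\
|\Gamma_F(S)|&\geq |S|+k &&\text{for all }\emptyset\neq S\subseteq I.\tag{C2}\label{C2}
\end{align}
Both depend only on the links with tail in $I$. Both persist when $F$ grows or $I$ shrinks.

\begin{lemma}[Robustness]\label{lem:robust}
A design is robust if and only if $F$ satisfies \eqref{C1} and \eqref{C2} on $I=\X\setminus R$. If $F$ has a self-loop at every sensor of $I$, then \eqref{C1} implies \eqref{C2}.
\end{lemma}

\begin{proof}
Delete a set $U$ and apply Theorem~\ref{thm:lin}. Part (a) fails exactly when some nonempty $S\subseteq I\setminus U$ has $\Gamma_F(S)\subseteq S\cup U$. Indeed, such a set cannot reach an output, and conversely the survivors that reach no output form such a set. Hence (a) holds for all permitted $U$ if and only if \eqref{C1} holds.

Each measured survivor has an output adjacent to no other state, so part (b) needs checking only on sets of unmeasured survivors. It thus says that $|\Gamma_F(S)\setminus U|\geq|S|$ for all $S\subseteq I\setminus U$, which follows from \eqref{C2}. Conversely, let the design be robust and let $\emptyset\neq S\subseteq I$. By \eqref{C1} we may take $U$ to be $k$ elements of $\Gamma_F(S)\setminus S$. Part (b) then gives $|\Gamma_F(S)|-k\geq|S|$.

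For the last assertion, self-loops give $S\subseteq\Gamma_F(S)$.
\end{proof}

The next lemma shows that all but one of the links at a sensor may be prescribed arbitrarily. Its proof adapts the uncrossing argument for minimal bipartite graphs of given surplus, due to Lov\'asz~\cite[Sec.~1.3]{LP}.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $s\geq0$ be an integer and let $H,P\subseteq\X\times\X$. Suppose that $H$ has surplus $s$ on $I$ and that $|P_x|=s$ for all $x\in I$. Then there is a selection $J\subseteq H\setminus P$ with $\tl(J)=I$ such that $P\cup J$ has surplus $s$ on $I$.
\end{lemma}

\begin{proof}
Choose an inclusion-minimal $J\subseteq H\setminus P$ for which $P\cup J$ has surplus $s$ on $I$. Minimality gives $\tl(J)\subseteq I$, and the condition on singletons gives equality. Write $\Gamma=\Gamma_{P\cup J}$. The function $\sigma(S)=|\Gamma(S)|-|S|$ is submodular.

Suppose that $J$ contains distinct links $(x,y_1)$ and $(x,y_2)$. Neither can be deleted. So for $j=1,2$ there is a set $S_j\subseteq I$ with $x\in S_j$, $\sigma(S_j)=s$, and $y_j\notin\Gamma(S_j\setminus\{x\})$. For $S=S_1\cap S_2$ we have
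\[
\sigma(S)\leq2s-\sigma(S_1\cup S_2)\leq s.
\]
Since $\sigma(\{x\})\geq s+1$, the set $S\setminus\{x\}$ is nonempty. Removing $x$ from $S$ removes both $y_1$ and $y_2$ from $\Gamma(S)$. Therefore $\sigma(S\setminus\{x\})\leq s-1$, a contradiction.
\end{proof}

For $H\subseteq\X\times\X$ put
\[
\rho_s(H)=s|\tl(H)|+|\hd(H)|-s.
\]
By Theorem~\ref{thm:induced}, $\rho_s$ induces a matroid $\mathcal{N}_s$. This count matroid is known from scene analysis~\cite{Whiteley}.

Independence of $H$ is tested as follows. For $e\in H$, add $s$ further copies of $e$, and try to assign every link to its tail or to its head. Each sensor accepts up to $s$ links as a tail and, separately, one link as a head. By Hall's theorem, an assignment exists exactly when every $H'\subseteq H$ containing $e$ has $|H'|\leq\rho_s(H')$ and every other $H'\subseteq H$ has $|H'|\leq\rho_s(H')+s$. Thus $H$ is independent if and only if these $|H|$ matching problems are all solvable.

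\begin{lemma}[Surplus and Independence]\label{lem:count}
Suppose $|H_x|\leq s+1$ for all $x$, and let $I=\{x:|H_x|=s+1\}$. Then $H$ is independent in $\mathcal{N}_s$ if and only if it has surplus $s$ on $I$.
\end{lemma}

\begin{proof}
Let $H$ be independent and let $\emptyset\neq S\subseteq I$. The links with tail in $S$ give $(s+1)|S|\leq s|S|+|\Gamma_H(S)|-s$, as required.

Conversely, let $\emptyset\neq H'\subseteq H$ and $S=\{x:|H'_x|=s+1\}$. Then $S\subseteq I$ and $\Gamma_H(S)\subseteq\hd(H')$. If $S\neq\emptyset$, then
\[
|H'|\leq s|\tl(H')|+|S|\leq s|\tl(H')|+|\hd(H')|-s.
\]
If $S=\emptyset$, fix one tail of $H'$. It has at most $|\hd(H')|$ links in $H'$, and every other tail has at most $s$. Again $|H'|\leq\rho_s(H')$.
\end{proof}

Call a sensor \definition{eligible} if it is the tail of at least $k+1$ proper links of $\E_{\X\X}$. For eligible $x$, let $K_x$ consist of $k$ lightest such links, with ties broken arbitrarily, and let $K=\bigcup_xK_x$. Let $L_2$ be the set of links of $\E_{\X\X}\setminus K$ with eligible tail, and let $L_1$ be the set of proper links in $L_2$. Put $\Delta=\{(x,x):x\text{ eligible}\}$, whether or not these self-loops are available, and set
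\[
(P_1,s_1)=(K\cup\Delta,\,k+1),\qquad(P_2,s_2)=(K,\,k).
\]
By Lemma~\ref{lem:count} with $I=\emptyset$, the set $P_i$ is independent in $\mathcal{N}_{s_i}$. Contracting it gives a matroid $\M_i$ on $L_i$, in which $J$ is independent exactly when $P_i\cup J$ is independent in $\mathcal{N}_{s_i}$.

For a link $e\in L_2$ with tail $x$ and a selection $J\subseteq L_2$, define
\[
\bar w(e)=w(e)+w(K_x),\qquad \widehat J=J\cup\bigcup_{x\in\tl(J)}K_x.
\]
Then $w(\widehat J)=\bar w(J)$.

\begin{lemma}[One Link per Sensor]\label{lem:key}
Let $i\in\{1,2\}$.
\begin{enumerate}
\item[(a)] If a selection $J$ is independent in $\M_i$, then $\widehat J$ satisfies \textup{(C$i$)} on $\tl(J)$.
\item[(b)] Every robust design has a selection $J\subseteq F$ that is independent in $\M_i$, with $\tl(J)=\X\setminus R$ and $\bar w(J)\leq w(F)$.
\end{enumerate}
\end{lemma}

\begin{proof}
On a set of eligible sensors, \eqref{C1} says that $F\cup\Delta$ has surplus $k+1$, and \eqref{C2} says that $F$ has surplus $k$. Part (a) follows from Lemma~\ref{lem:count} applied to $P_i\cup J$.

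For (b), put $I=\X\setminus R$. By \eqref{C1} on singletons, $F_x$ contains at least $k+1$ proper links for every $x\in I$, so $x$ is eligible. Apply Lemma~\ref{lem:exchange} with $P=P_i$, taking $H=F\cup\Delta$ for $i=1$ and $H=F$ for $i=2$. The resulting selection lies in $F\cap L_i$, and it is independent by Lemma~\ref{lem:count}. If $e$ is its link at $x$, then $F_x\setminus\{e\}$ contains at least $k$ proper links. These weigh at least $w(K_x)$, so $\bar w(e)\leq w(F_x)$.
\end{proof}

\subsection{Exact Design with Convex Backbone Costs}

With free self-loops only \eqref{C1} matters. Each sensor must then either send its state through the backbone or contribute one link to an independent set of $\M_1$. Algorithm~1 represents this choice by one unit of flow per sensor.

\begin{table}[t]
\centering
\begin{tabular}{@{}p{0.14\linewidth}@{}p{0.84\linewidth}@{}}
\toprule
\multicolumn{2}{c}{\textbf{Algorithm 1}}\\
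\midrule
\textbf{Input:} & A network with free self-loops and convex backbone costs, and an integer $k\geq0$.\\[2pt]
\textbf{Step 1:} & Compute the sets $K_x$ and $L_1$ and the weights $\bar w$.\\[2pt]
\textbf{Step 2:} & On the nodes $\X\cup\Q\cup\{z\}$, represent each $e\in\E_{\X\Q}\cup\E_B$ by parallel arcs of capacity one. There is one arc, of cost $c_e(j)-c_e(j-1)$, for each $1\leq j\leq N$ with $c_e(j)<\infty$.\\[2pt]
\textbf{Step 3:} & For each $e\in L_1$, add a sink $t_e$ and an arc of cost $\bar w(e)$ from the tail of $e$ to $t_e$. Add $N$ more sinks, each with an arc of cost zero from $z$. All these arcs have capacity one.\\[2pt]
\textbf{Step 4:} & Take $\X$ as the sources, with all subsets independent. Call a set of sinks independent if the links $e$ whose sinks $t_e$ it contains are independent in $\M_1$. Find a minimum cost independent flow of value $N$. If there is none, report infeasibility.\\[2pt]
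\textbf{Step 5:} & Decompose the flow into paths, discarding cycles. Let $J=\{e:t_e\text{ is active}\}$ and $R=\X\setminus\tl(J)$. Route each $x\in R$ along its path to $z$.\\[2pt]
\textbf{Output:} & The set $R$, its routes, and $F=\widehat J\cup\{(x,x):x\in\X\}$.\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[Main Result]\label{thm:main}
For every network with free self-loops and convex backbone costs, and every $k\geq0$, Algorithm~1 runs in polynomial time. It returns an optimal solution of \eqref{eq:problem} or correctly reports that no robust design of finite cost exists.
\end{theorem}

\begin{proof}
We show that every flow gives a robust design of no greater cost, and then that every robust design gives a flow of no greater cost.

Take an independent flow of value $N$. No arc enters a sensor, and every sensor emits one unit. This unit either goes directly to a sink $t_e$ or travels through the backbone to $z$. Hence $J$ is a selection independent in $\M_1$, and every sensor outside $\tl(J)$ receives a route. By Lemma~\ref{lem:key}(a), $F$ satisfies \eqref{C1} on $\X\setminus R$. It contains all self-loops, so the design is robust by Lemma~\ref{lem:robust}.

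The arcs into the sinks cost $\bar w(J)=w(F)$. The $\ell_e$ routes through $e$ occupy distinct parallel arcs, which by convexity cost at least $c_e(\ell_e)$. Discarded cycles have nonnegative cost. The design therefore costs at most as much as the flow.

Now take any robust design of finite cost, and let $J$ be given by Lemma~\ref{lem:key}(b) with $i=1$. Send the unit of each unmeasured sensor to the sink of its link in $J$. Send the other units along their routes, using the first $\ell_e$ arcs of each link $e$, and then from $z$ to distinct sinks. This is an independent flow of value $N$. Its cost is $\bar w(J)+\sum_ec_e(\ell_e)$, which is at most the cost of the design.

The two problems thus have the same feasibility and the same optimum. The flow network has polynomial size, and independence is testable in polynomial time. Theorem~\ref{thm:flow} completes the proof.
\end{proof}

\begin{remark}[Unreliable Outputs]\label{rem:outputs}
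For linear costs and free self-loops, the subgraph computed in~\cite{Source} is optimal for a different requirement, in which the $k$ failures may include output links. Theorem~\ref{thm:main} covers this requirement too, with any chosen subset of the output links unreliable. Replace an unreliable link $(x,q)$ by a link from $x$ to a new sensor $y$, weighted by the lightest route starting with $(x,q)$. Give $y$ a free self-loop and a private route of weight zero. With self-loops everywhere, Theorem~\ref{thm:lin} reduces to reachability. Since $y$ has no proper outgoing sensor link, it is always measured, and its failure has exactly the effect of losing $(x,q)$.
\end{remark}

\begin{remark}[Linear Costs]
For linear costs, Step~4 is a single matroid intersection between $\M_1$ and the partition matroid of selections. A link $e$ with tail $x$ has weight $f(x)-\bar w(e)$, with a sufficiently large number in place of $f(x)=\infty$. The common independent sets have at most $N$ elements, whatever the value of $k$.
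\end{remark}

\subsection{Design without Free Self-Loops}

A self-loop requires a sensor to retain its previous state. If this is costly or impossible, \eqref{C2} must be enforced as well. As in~\cite{ZhangZhou}, we combine a solution for each of the two conditions. Here the two solutions are made to share their measured set and the links of $K$, so that neither is paid for twice. Algorithm~2 minimizes
\begin{equation}\label{eq:phi}
\Phi(J_1,J_2)=\sum_{x\notin I}f(x)+\bar w(J_1)+w(J_2)
\end{equation}
over selections $J_i$ independent in $\M_i$ that have a common tail set $I$.

\begin{table}[t]
\centering
\begin{tabular}{@{}p{0.14\linewidth}@{}p{0.84\linewidth}@{}}
\toprule
\multicolumn{2}{c}{\textbf{Algorithm 2}}\\
\midrule
\textbf{Input:} & A network with linear backbone costs, and an integer $k\geq0$.\\[2pt]
\textbf{Step 1:} & For each sensor $x$, create an arc $(x^-,x^+)$ of capacity one. Its cost is $-f(x)$ if $f(x)<\infty$. Otherwise it has cost zero and lower bound one.\\[2pt]
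\textbf{Step 2:} & For each $e\in L_1$ with tail $x$, add a source and an arc of cost $\bar w(e)$ from it to $x^-$. For each $e\in L_2$ with tail $x$, add a sink and an arc of cost $w(e)$ from $x^+$ to it. These arcs have capacity one.\\[2pt]
\textbf{Step 3:} & Find a minimum cost independent flow of any value, with $\M_1$ on the sources and $\M_2$ on the sinks. If there is none, report infeasibility. Let $J_1$ and $J_2$ index the active sources and sinks.\\[2pt]
\textbf{Output:} & $F=\widehat J_1\cup J_2$ and $R=\X\setminus\tl(J_1)$, with lightest routes.\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[Arbitrary Self-Loops]\label{thm:loops}
Let backbone costs be linear, with each self-loop arbitrarily priced or absent. In polynomial time, Algorithm~2 correctly reports infeasibility or returns a robust design of cost at most
\begin{equation}\label{eq:additive}
\OPT+\sum_{x\notin R^*}\mu_x.
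\end{equation}
Here $(F^*,R^*)$ is any optimal design, and $\mu_x$ is the largest weight of a proper link in $F^*_x$. In particular:
\begin{enumerate}
\item[(a)] The approximation ratio is at most $2$.
\item[(b)] The ratio is at most $1+\beta/(k+\beta)$ if, at each sensor, the weights of the outgoing proper sensor links are within a factor $\beta\geq1$ of each other.
\item[(c)] The design is optimal if all proper sensor links have weight zero.
\end{enumerate}
In general, finding an exact optimum in this setting is NP-hard for every fixed $k\geq0$.
\end{theorem}

\begin{proof}
Because of the arcs $(x^-,x^+)$, independent flows correspond exactly to the pairs $(J_1,J_2)$ allowed in \eqref{eq:phi} for which $\Phi$ is finite. The flow cost is $\Phi$ minus the sum of all finite values $f(x)$. So Step~3 minimizes $\Phi$, in polynomial time by Theorem~\ref{thm:flow}. The two selections have the same tails, whence $F=\widehat J_1\cup\widehat J_2$. By Lemmas~\ref{lem:key}(a) and~\ref{lem:robust} the output is robust, and it costs at most $\Phi(J_1,J_2)$.

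Suppose that a robust design exists. Lemma~\ref{lem:key}(b), applied to an optimal one, gives selections $J_1^*,J_2^*\subseteq F^*$ with tail set $\X\setminus R^*$. In particular, Step~3 is feasible. Fix $x\notin R^*$ and let $e_i$ be the link of $J_i^*$ at $x$. The link $e_1$ is proper, and $F^*_x$ has at least $k$ other proper links. Thus $\bar w(e_1)$ is at most the total weight of the proper links in $F^*_x$. The link $e_2$ is either the self-loop of $F^*_x$ or a proper link of weight at most $\mu_x$. In both cases
\[
\bar w(e_1)+w(e_2)\leq w(F^*_x)+\mu_x.
\]
Summing over $x\notin R^*$ and adding $\sum_{x\in R^*}f(x)$ proves \eqref{eq:additive}. Parts (a) and (c) follow at once. For (b), the $k+1$ proper links give $w(F^*_x)\geq(1+k/\beta)\mu_x$.

For hardness we start, as~\cite{ZhangZhou} does, from Hamiltonian paths. Let a loopless digraph on $V$ and a node $v$ with no outgoing arcs be given. Deciding whether a Hamiltonian path ends at $v$ is NP-complete. Take $\X=V\cup W$, where $W$ consists of $k$ new sensors. Give the original arcs weight one, and add all links from $V\setminus\{v\}$ to $W$ with weight zero. Give routes, of weight zero, only to $W\cup\{v\}$.

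These last sensors have no outgoing sensor links, so every robust design has $R=W\cup\{v\}$. We may assume that it uses all links to $W$. Conditions \eqref{C1} and \eqref{C2} then become their $k=0$ versions for the chosen original arcs. These can be met at cost at most $|V|-1$ exactly when every node other than $v$ chooses one arc, with no cycle and no repeated head. Such a choice is a Hamiltonian path ending at $v$.
\end{proof}

\begin{remark}[Output Placement]
Give weight zero to all links of a prescribed pattern of $A$. Part (c) then finds a least costly set of measured states that preserves structural observability under any $k$ state deletions. No assumption on the pattern is needed.
\end{remark}

\subsection{Design with Shared Backbone Costs}

For $O\subseteq\Q$, let $\tau(O)$ be the weight of the union of the paths of $\T$ from $O$ to $z$. Under shared costs, paying $\tau(O)$ opens $O$ to any number of outputs. We show that opening further nodes has diminishing returns for each of the two conditions.

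Fix a scale $B>0$ and write $\langle a\rangle=\lfloor Na/B\rfloor$. Let $p_O(x)$ be the minimum of $4N$ and the numbers $\langle w(x,q)\rangle$ with $q\in O$ and $(x,q)\in\E_{\X\Q}$. Define
\begin{equation}\label{eq:G}
G_i(O)=\min_J\Big[\sum_{e\in J}\langle\bar w(e)\rangle+\sum_{x\notin\tl(J)}p_O(x)\Big],
\end{equation}
where $J$ ranges over the selections independent in $\M_i$, and put $G=G_1+G_2$. This function is integer valued, nonincreasing, and computable by weighted matroid intersection. No link set satisfies \eqref{C1} on all of $\X$, so by Lemma~\ref{lem:key}(a) every selection independent in $\M_1$ misses a sensor. Together with the choice $J=\emptyset$, this gives
\begin{equation}\label{eq:range}
4N\leq G(\emptyset)\leq8N^2.
\end{equation}

The next lemma is an instance of conjugacy in discrete convex analysis~\cite{Murota}. We include a direct proof.

\begin{lemma}[Diminishing Returns]\label{lem:super}
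The function $G$ is supermodular.
\end{lemma}

\begin{proof}
Fix $i$. Write $b_e=\langle\bar w(e)\rangle$, let $x_e$ be the tail of $e$, and let $r$ be the rank function of $\M_i$. For a vector $\xi$ on $L_i$ put $d_x=\sum_{e:x_e=x}\xi_e$. By Edmonds' theorem, $G_i(O)$ is the minimum of
\[
\sum_eb_e\xi_e+\sum_xp_O(x)(1-d_x)
\]
over the independence polytope of $\M_i$, subject to $d_x\leq1$ for all $x$. Dualize these last constraints with multipliers $p_O(x)-\pi(x)\geq0$. Linear programming duality gives $G_i(O)=\max_{\pi\leq p_O}\theta(\pi)$, where
\begin{align*}
\theta(\pi)&=\sum_x\pi(x)-\max_{J\text{ indep.}}\sum_{e\in J}\big(\pi(x_e)-b_e\big)\\
&=\sum_x\pi(x)-\int_0^\infty r\big(\{e:\pi(x_e)-b_e>u\}\big)\,du.
\end{align*}
The second line is the greedy formula for a maximum weight independent set.

Let $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. The sets in the integrand for $\pi\vee\pi'$ and $\pi\wedge\pi'$ are the union and intersection of those for $\pi$ and $\pi'$. Submodularity of $r$ therefore gives
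\[
\theta(\pi\vee\pi')+\theta(\pi\wedge\pi')\geq\theta(\pi)+\theta(\pi').
\]
Take $\pi$ and $\pi'$ optimal for $O$ and $O'$. Then $\pi\wedge\pi'\leq p_{O\cup O'}$ and $\pi\vee\pi'\leq p_{O\cap O'}$. It follows that $G_i(O\cup O')+G_i(O\cap O')\geq G_i(O)+G_i(O')$.
\end{proof}

\begin{theorem}[Shared Backbone]\label{thm:shared}
Let backbone costs be shared, with arbitrary $k$ and each self-loop arbitrarily priced or absent. Fix $\varepsilon>0$. Feasibility of \eqref{eq:problem} is decidable in polynomial time, and there are polynomial time algorithms with ratio
\begin{enumerate}
\item[(a)] $O(\log^{1+\varepsilon}n\,\log(N+1))$ for every $\T$;
\item[(b)] $\ln N+15$ when $\T$ is a star centered at $z$.
\end{enumerate}
For every fixed $k$, ratio $\log^{2-\varepsilon}n$ is impossible in (a) unless NP has quasi-polynomial Las Vegas algorithms, and ratio $(1-\varepsilon)\ln N$ is impossible in (b) unless $\mathrm{P}=\mathrm{NP}$. Both lower bounds hold even under the hypotheses of \textup{\cite[Theorem~3]{Source}}.
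\end{theorem}

\begin{proof}
Feasibility is the same as under linear costs, so Algorithm~2 decides it. Running it on the sensor links, output links, and links of $\T$ that have weight zero finds a design of cost zero, if there is one. Otherwise scale the weights to integers, so that $\OPT\geq1$. Run the procedures below for every power of two $B$ between $1$ and twice the total weight. Discard unsuccessful runs and keep the cheapest design. It suffices to analyze a run with $\OPT\leq B\leq2\,\OPT$.

\emph{From open nodes to designs.} Suppose $G(O)<4N$, and let $J_1,J_2$ attain \eqref{eq:G}. No term $p_O(x)$ in either sum equals $4N$, so each such term is attained by an output link into $O$. Use these links to measure all sensors outside $\tl(J_1)\cap\tl(J_2)$, and take $F=\widehat J_1\cup\widehat J_2$. The design is robust by Lemmas~\ref{lem:key}(a) and~\ref{lem:robust}. The two sums have $2N$ terms in all, each rounded down by less than one. Hence its cost is at most
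\begin{equation}\label{eq:recover}
\tau(O)+\big(G(O)+2N\big)B/N.
\end{equation}
In the other direction, let $O^*$ be the set of heads of the output links of an optimal design. Lemma~\ref{lem:key}(b) gives $G_i(O^*)\leq N\cdot\OPT/B\leq N$ for both $i$. Thus
\begin{equation}\label{eq:witness}
\tau(O^*)\leq\OPT,\qquad G(O^*)\leq2N.
\end{equation}

\emph{Part (a).} Discard the run if $G(\Q)>2N$, which by \eqref{eq:witness} does not happen in the run analyzed. Put
\[
h(O)=\min\{G(\emptyset)-G(O),\ G(\emptyset)-2N\},
\]
and let $z$ contribute nothing to $h$. By Lemma~\ref{lem:super}, $h$ is a truncation of a nondecreasing submodular function, so it is nondecreasing and submodular. By \eqref{eq:range}, $h(\emptyset)=0$ and $h(\Q)\leq8N^2$. Moreover, $h(O)=h(\Q)$ if and only if $G(O)\leq2N$.

In view of \eqref{eq:witness}, an $\alpha$-approximation for the polymatroid Steiner problem on $\T$ returns $O$ with $\tau(O)\leq\alpha\,\OPT$ and $G(O)\leq2N$. By \eqref{eq:recover}, the resulting design costs at most $(\alpha+8)\OPT$. Theorem~\ref{thm:cz} supplies the stated ratio.

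\emph{Part (b).} Now $\tau$ is additive, and we use the greedy rule for submodular covering~\cite{Wolsey}. Ignore the nodes with $\tau(q)>B$, none of which lies in $O^*$. Start with $O$ equal to the set of nodes with $\tau(q)=0$. While $G(O)>3N$, add a node maximizing $(G(O)-G(O\cup\{q\}))/\tau(q)$. The run is unsuccessful if no node remains.

Write $\delta=G(O)-2N$. By supermodularity and \eqref{eq:witness}, the decreases in $G$ offered by the individual nodes of $O^*\setminus O$ sum to at least $\delta$. So a node is available, and the chosen node $q$ decreases $\delta$ by at least $\delta\tau(q)/\OPT$. The new value is thus at most $\delta e^{-\tau(q)/\OPT}$. Initially $\delta\leq8N^2$, and before the last step $\delta>N$. The steps before the last therefore cost at most $\OPT\ln(8N)$, and the last costs at most $B$. By \eqref{eq:recover} the total is at most
\[
\OPT\ln(8N)+6B\leq(\ln N+15)\,\OPT.
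\]

\emph{Lower bounds.} Given a group Steiner instance on a tree, use the tree as the backbone, directed toward its root $z$. Attach $k+1$ new leaves to every node by links of weight zero. For each group, create a sensor with a free self-loop and no other sensor link. Give it output links of weight zero to the new leaves at all members of its group. The hypotheses of~\cite[Theorem~3]{Source} hold. A design is robust exactly when every sensor is measured. Its routes then form a subtree that meets every group and has weight equal to the cost of the design. Conversely, every subtree that contains $z$ and meets all groups gives a design of no greater cost. The bound of~\cite{HK} follows.

For a set cover instance, create one such sensor per element and $k+1$ backbone nodes per set. Join every backbone node to $z$ with weight one, and join each sensor with weight zero to all copies of the sets containing it. Robust designs give covers of no greater cost, and conversely. The bound of~\cite{DS} follows.
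\end{proof}

\begin{remark}[Other Steiner Algorithms]
Part (a) loses only an additive constant over the polymatroid Steiner ratio for $h(\Q)\leq8N^2$. Improvements to that ratio, such as the one stated in the recent preprint~\cite{Recent}, can be substituted together with their running times. The proof above does not depend on them.
\end{remark}

\begin{remark}[Numerical Weights]
In a robust design, each permitted failure set gives a maximal minor of an observability matrix that is a nonzero polynomial in the entries of $(A,C)$. There are finitely many failure sets. Hence almost every real choice of entries is observable after all of them, and the weights need not be changed after a failure.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

Observability under $k$ agent failures is described by two surplus conditions on the unmeasured agents. Each can be met by the $k$ cheapest links of every such agent and one further link constrained by a matroid. With free self-loops, this gives an exact polynomial time design for convex backbone costs, which corrects and generalizes the main theorem of~\cite{Source}. Without free self-loops, it gives ratio $2$ for linear backbone costs, and ratios for shared costs that are nearly optimal under standard complexity assumptions.

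Two questions are not settled here. One is the design problem with backbone capacities and without free self-loops. The other is robustness to failures inside the backbone, where a single fault can remove many outputs at once.

\end{document}
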